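# Bypass Paths in the Pooling Problem – a Dichotomy between Strongly-Polynomial Solutions and Strong NP-Hardness for Fixed Numbers of Pools and Qualities

Claude

*Autonomous unpublished manuscript*

**Abstract** Baltean-Lugojan and Misener gave a strongly-polynomial algorithm for the standard pooling problem with bypass flows, assuming one pool, one quality, fixed demands, and no bounds on feeds or on the pool. We allow any fixed numbers of pools and qualities, together with all flow bounds. The complexity is then governed by the *bypass graph*, whose edges are the direct arcs from feeds of limited availability to outputs. If the paths in this graph have bounded length, an exact optimum, represented by algebraic numbers, can be computed in strongly-polynomial time. Without that bound the problem is strongly NP-hard, even for one pool, one quality, and a tree network in which only the pool has degree above two. For fixed numbers of pools and qualities, these results classify every subgraph-closed class of bypass graphs.

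**Keywords** Standard pooling problem · Bypass flows · Piecewise structure · Treedepth · P/NP boundary · Strongly-polynomial algorithms

## 1 Introduction

In the standard pooling problem, raw materials reach products either directly or through tanks where they mix. The model originates in refinery planning [13], and the mixing makes it a non-convex bilinear program. It is strongly NP-hard with one pool and many qualities [1], and with one quality and many pools [11]. With one pool it is polynomially solvable when the number of qualities, inputs or outputs is bounded [1, 4, 12].

These positive results concern networks without direct feed-to-output arcs, or *bypasses*. A bypass can be replaced by an auxiliary pool [4], but this destroys any bound on the number of pools. Baltean-Lugojan and Misener [2] treat bypasses explicitly. They study the optimal value as a piecewise function of the pool concentration and obtain a strongly-polynomial algorithm for one pool, one quality, fixed demands, unlimited feeds and unlimited pool capacity [2, Corollary 4.5]. They also argue that relaxing these assumptions leads to NP-hardness, because multivariate polynomial systems appear [2, Remark 4.6]. That argument gives no reduction.

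This paper extends their theorem and proves where the extension must stop. Fix the numbers of pools and qualities, and consider the graph of bypasses that leave feeds of limited availability.

- If this graph has no long path, the problem is strongly polynomial, with arbitrary availability bounds, pool capacities and finite demand ranges (Theorem 3.6). The class in [2, Corollary 4.5] has one pool, one quality and a graph with no edges.
- If long paths are allowed, the problem is strongly NP-hard, already for one pool and one quality on a tree network (Theorem 4.7).

Together these give a dichotomy for subgraph-closed classes of bypass graphs (Theorem 5.2). They also correct the boundary proposed in [2]. Restoring feed availability alone does cause hardness. Variable demands, pool capacities and any fixed numbers of pools and qualities keep the problem polynomial. Our exponents are large, and we do not claim a faster algorithm for the class treated in [2].

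Several earlier ideas enter the proofs. The algorithm follows [2] in parametrizing by pool concentrations. Its merging step is a parametric version of Minkowski addition in fixed dimension [10]. Del Pia [7] similarly uses sign vectors to select one candidate per block in two-stage quadratic programs, and recursive block structure is exploited for linear programs in [6]. In our setting the blocks have unbounded size, share constraints, and depend on the parameters.

Optimizing a general linear program over one matrix parameter is NP-hard [5], but that result does not address pooling networks. Our reduction forces discrete choices with a parabola, as in [16, 18]. It uses Klee–Minty inequalities [15], whose exponentially large planar projections were found by Gärtner et al. [9]. Encoding large numbers through small prime denominators appears in [19].

Section 2 gives the formulation and defines the bypass graph. Section 3 develops the algorithm, and Section 4 the reduction. Section 5 derives the P/NP boundary, and Section 6 concludes.

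## 2 Standard pooling $p$-formulation and the bypass graph

We use the formulation of [2], with the notation in Table 1.

**Table 1:** Notation

| Type | Notation | Description |
|---|---|---|
| Indices | $i,\ l,\ j,\ k$ | Feeds, pools ($L$ in total), outputs, qualities ($K$ in total) |
| Variables | $x_{il},\ y_{lj},\ z_{ij}$ | Feed-to-pool, pool-to-output and bypass flows |
| | $p_{lk}$ | Concentration of quality $k$ in pool $l$ |
| Totals | $t_i,\ t_j$ | Flow leaving feed $i$, flow entering output $j$ |
| Parameters | $\gamma_i,\ d_j$ | Unit cost, unit revenue |
| | $A_i^{L},A_i^{U};\ S_l;\ D_j^{L},D_j^{U}$ | Availability, pool capacity, demand |
| | $C_{ik};\ P_{jk}^{L},P_{jk}^{U}$ | Feed quality, product quality range |

With all sums taken over existing arcs, the problem is

$$
\begin{aligned}
\max\quad & f=\sum_j d_jt_j-\sum_i\gamma_it_i\\
\text{(feed } i)\quad & A_i^L\le t_i\le A_i^U,\\
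\text{(pool } l)\quad & \sum_i x_{il}\le S_l,\quad \sum_i x_{il}=\sum_j y_{lj},\quad \sum_i C_{ik}x_{il}=p_{lk}\sum_j y_{lj}\quad\forall k,\\
\text{(output } j)\quad & D_j^L\le t_j\le D_j^U,\quad P_{jk}^Lt_j\le\sum_l p_{lk}y_{lj}+\sum_i C_{ik}z_{ij}\le P_{jk}^Ut_j\quad\forall k,\\
& x,y,z\ge0,\qquad p\in\Pi=\{p:\min_iC_{ik}\le p_{lk}\le\max_iC_{ik}\ \ \forall l,k\}.
\end{aligned}
\tag{P}
$$

**Assumption 2.1** The data are rational, except that $A_i^U$ and $S_l$ may be infinite. We have $L,K\ge1$, and no node is isolated.

Demands are finite, so the feasible set is compact. Let $n$ be the number of variables and constraints. For fixed $p$, Problem (P) is a linear program. We denote its value by $f^*(p)$, with $f^*(p)=-\infty$ if it is infeasible. The *decision version* of (P) asks whether some feasible point has $f\ge f_0$, for a given threshold $f_0$.

**Definition 2.2** (*Bypass graph*) A feed is *free* if $A_i^L=0$ and $A_i^U=\infty$, and *limited* otherwise. The bypass graph $B$ is the undirected graph whose vertices are the limited feeds and the outputs, and whose edges are the bypass arcs between them.

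An *elimination forest* of $B$ is a rooted forest on its vertices such that every edge of $B$ joins a vertex to one of its ancestors. Its height is the largest number of vertices on a root-to-leaf path. The least possible height is the *treedepth* $\operatorname{td}(B)$. If the longest path of $B$ has $\ell$ vertices, then

$$\lceil\log_2(\ell+1)\rceil\le\operatorname{td}(B)\le\ell, \tag{1}$$

and the lower bound is attained when $B$ is a disjoint union of paths [17, Chapter 6].

An algorithm is *strongly polynomial* if it uses a number of arithmetic operations and comparisons polynomial in $n$, on numbers whose bit length is polynomial in the input length. Optima of (P) may be irrational, so we return an *algebraic point*. This consists of a real root of an integer polynomial, identified by the signs of the derivatives at that root, and one rational function of the root for each coordinate. We need the following standard result.

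**Theorem 2.3** (*Basu, Pollack and Roy* [3, Chapters 13–14]) Consider $s\ge2$ integer polynomials of degree at most $\delta\ge1$ in at most $\kappa$ real variables. Each task below takes $(s\delta)^{\kappa^{O(1)}}$ arithmetic operations and comparisons, and increases bit lengths by at most a factor of the same form.

(a) List all sign vectors taken by the polynomials, with an algebraic point realizing each.

(b) Eliminate one block of quantifiers from a Boolean combination of sign conditions on the polynomials. Here an evaluation of the Boolean combination counts as one operation.

## 3 Fixed Numbers of Pools and Qualities, Short Bypass Paths

This section solves (P) when $L$, $K$ and a bound $h\ge\operatorname{td}(B)$ are fixed. Definition 3.1 arranges the constraints in a shallow tree. Definition 3.2 describes each subtree by a list of flows that depend rationally on $p$. Lemmas 3.3 and 3.4 pass these lists towards the root. Theorem 3.5 then gives the structure of $f^*(p)$, and Theorem 3.6 the algorithm.

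For fixed $p$, write each feed, pool and output constraint as a *row* $\alpha\le a(p)\cdot\xi\le\beta$. Here $\xi$ is the vector of all arc flows, $a(p)$ is affine in $p$, and $\alpha,\beta$ are constants, possibly infinite. A limited feed has one row, a pool has $K+2$ rows, and an output has $2K+1$ rows. A free feed needs none.

We clear denominators in the rows and the objective. We also add the redundant bounds $0\le\xi_e\le U$, for an integer $U\ge\sum_jD_j^U$.

**Definition 3.1** (*Constraint tree*) Take an elimination forest of $B$ of height at most $h$ and attach its roots to a new root $o$. The root *owns* all pool rows, and each vertex of $B$ owns its own rows. Add each network arc as a leaf:

- an edge of $B$ is attached to its deeper endpoint;
- any other arc entering an output is attached to that output;
- an arc from a limited feed to a pool is attached to that feed;
- an arc from a free feed to a pool is attached to $o$.

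The forest can be found in time $n^{O(h)}$ by trying every root in each component and recursing. By construction, every arc that occurs in a row lies below the owner of that row.

For a tree node $v$, let $E_v$ be the set of arcs in its subtree. Let $X_v(p)\subseteq[0,U]^{E_v}$ be the polytope defined by the rows owned in that subtree. Let $M_v(p)$ be the matrix consisting of the objective and the rows owned by proper ancestors of $v$, restricted to the columns $E_v$. The subtree affects the rest of the problem only through $M_v(p)\xi$.

For an inner node $v$ with children $c_1,\dots,c_m$, put

$$Y_v(p)=X_{c_1}(p)\times\dots\times X_{c_m}(p),\qquad M_v^+(p)=\big[M_{c_1}(p)\ \cdots\ M_{c_m}(p)\big].$$

Then $X_v(p)$ is the part of $Y_v(p)$ that satisfies the rows of $v$. The matrix $M_v^+$ consists of these rows and those of $M_v$. The number of parameters $p_{lk}$ plus the number of rows of $M_v^+$ is at most

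$$\kappa=LK+1+L(K+2)+h(2K+1). \tag{2}$$

**Definition 3.2** (*Candidates and spanning lists*) Let $(X,M)$ be one of the pairs $(X_v,M_v)$ or $(Y_v,M_v^+)$.

- A *candidate* is a pair $\xi=(\nu,\Delta)$ with $\nu\in\mathbb Z[p]^{E_v}$ and $\Delta\in\mathbb Z[p]$. Its degree is the largest degree of these polynomials.
- It is *valid at* $p$ if $\Delta(p)\ne0$ and $\xi(p):=\nu(p)/\Delta(p)$ lies in $X(p)$.
- A list of candidates *spans* $(X,M)$ if, for every $p\in\mathbb R^{LK}$,

$$M(p)X(p)=\operatorname{conv}\{M(p)\xi(p):\ \xi\text{ is in the list and valid at }p\}. \tag{3}$$

The inclusion $\supseteq$ in (3) holds for every list, so extra candidates do no harm. If $X(p)$ is empty, both sides are empty. At a leaf, the constants $0$ and $U$ form a spanning list.

**Lemma 3.3** (*Merging subtrees*) Suppose that each child $c$ of $v$ has a list spanning $(X_c,M_c)$, with at most $s$ candidates of degree at most $\delta\ge1$. Then a list spanning $(Y_v,M_v^+)$, of degree at most $n\delta$, can be computed in $(ns\delta)^{\kappa^{O(1)}}$ operations.

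*Proof* Introduce a vector $\lambda$ with one variable per row of $M_v^+$. For each child $c$, collect the following polynomials in $(p,\lambda)$:

- for each candidate $(\nu,\Delta)$, the polynomial $\Delta$, and the polynomials $\nu_e$ and $U\Delta-\nu_e$ for $e\in E_c$;
- for each candidate, each row $a$ defining $X_c$, and each finite bound $\beta$ of that row, the polynomial $a\cdot\nu-\beta\Delta$;
- for each two candidates $(\nu,\Delta)$ and $(\nu',\Delta')$, the polynomial $\lambda^{\top}M_c(\Delta'\nu-\Delta\nu')$.

In total these are $O(n^2s^2)$ polynomials of degree at most $2\delta+2$ in at most $\kappa$ variables. Their signs at $(p,\lambda)$ determine which candidates are valid at $p$. They also determine how the valid candidates of each child are ordered by $\lambda^{\top}M_c(p)\xi(p)$.

List all sign vectors by Theorem 2.3(a). For each sign vector under which every child has a valid candidate, select a maximizing valid candidate for each child. Concatenate the selected candidates, using the product of their denominators as a common denominator. The resulting list meets the stated degree and time bounds.

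To prove (3), fix $p$ with $Y_v(p)\neq\emptyset$ and fix $\lambda$. Every child has a valid candidate at $p$. By (3) for child $c$, the candidate selected for the sign vector of $(p,\lambda)$ maximizes $\lambda^{\top}M_c(p)\xi$ over all of $X_c(p)$. The concatenation is therefore valid at $p$ and maximizes $\lambda^{\top}M_v^+(p)\xi$ over the product $Y_v(p)$. The two polytopes in (3) thus have the same support function, so they are equal. $\square$

**Lemma 3.4** (*Imposing the rows of a node*) Suppose that a list of at most $s$ candidates of degree at most $\delta\ge1$ spans $(Y_v,M_v^+)$. Then a list spanning $(X_v,M_v)$, of degree at most $3\kappa\delta$, can be computed in $(ns\delta)^{\kappa^{O(1)}}$ operations.

*Proof* Choose $m\ge0$ distinct rows $a_1,\dots,a_m$ owned by $v$, a finite lower or upper bound $\beta_i$ of each, and candidates $(\nu_0,\Delta_0),\dots,(\nu_m,\Delta_m)$. Form the $m\times(m+1)$ polynomial matrix

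$$G_{ij}=a_i\cdot\nu_j-\beta_i\Delta_j.$$

Let $\mu_j$ be $(-1)^j$ times the determinant of $G$ without column $j$, with $\mu_0=1$ when $m=0$. For every such choice, put the candidate

$$\Big(\sum_j\mu_j\nu_j,\ \sum_j\mu_j\Delta_j\Big) \tag{4}$$

in the new list. Since $v$ owns at most $\kappa$ rows, there are at most $3^\kappa s^{\kappa+1}$ choices. The degree is at most $m(\delta+1)+\delta\le3\kappa\delta$. Expanding the determinants meets the time bound.

Fix $p$, and let $\xi_j$ range over the values at $p$ of the old candidates valid there. Define the polytope

$$\Theta=\Big\{\theta\ge0:\ \sum_j\theta_j=1,\ \ \sum_j\theta_j\xi_j\text{ satisfies the rows of }v\Big\}.$$

For $\xi\in X_v(p)$, the old list gives convex weights $\theta$ with $M_v^+\xi=M_v^+\sum_j\theta_j\xi_j$. Because $M_v^+$ contains the rows of $v$ and of $M_v$, we have $\theta\in\Theta$ and $M_v\xi=M_v\sum_j\theta_j\xi_j$. Conversely, $\sum_j\theta_j\xi_j\in X_v(p)$ for every $\theta\in\Theta$. It therefore suffices to show that, for each vertex $\theta$ of $\Theta$, some candidate (4) takes the value $\sum_j\theta_j\xi_j$ at $p$.

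Number the support of such a vertex $0,\dots,m$. On this support, the equation $\sum_j\theta_j=1$ and the tight rows of $v$ have rank $m+1$. Hence some $m$ tight rows, with attained bounds $\beta_i$, form a nonsingular system together with that equation. The matrix $(a_i\cdot\xi_j-\beta_i)_{ij}$ then has rank $m$, and $\theta$ spans its kernel.

The matrix $G(p)$ is obtained from it by multiplying column $j$ by $\Delta_j(p)\ne0$. So $G(p)$ has rank $m$, and $\mu(p)$ is a nonzero vector in its kernel. It follows that $\mu_j(p)\Delta_j(p)=c\,\theta_j$ for all $j$ and some $c\ne0$. At $p$, candidate (4) has denominator $c$ and numerator $c\sum_j\theta_j\xi_j$, as required. $\square$

**Theorem 3.5** (*$p$-Parametric structure of the optimal objective*) Fix $L$, $K$ and $h$, and let $\operatorname{td}(B)\le h$. One can compute a list of candidates such that, for every $p\in\Pi$,

$$f^*(p)=\max\{f(\xi(p)):\ \xi\text{ is in the list and valid at }p\}, \tag{5}$$

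where $\max\emptyset=-\infty$. The length of the list, its degree and the number of operations are $n^{\kappa^{O(h)}}$, with $\kappa$ as in (2). All numbers have bit length polynomial in the input length.

*Proof* Start at the leaves and apply Lemmas 3.3 and 3.4 at each inner node. One level of the tree raises the bound $ns\delta$ to a power $\kappa^{O(1)}$, and there are at most $h+1$ levels. This gives the bound $n^{\kappa^{O(h)}}$.

Each new polynomial is a sum of polynomially many products, each of polynomially many earlier polynomials and input coefficients. The sum of the absolute values of the coefficients is submultiplicative. So each level multiplies bit lengths by at most a polynomial factor, and the number of levels is fixed.

At the root, $X_o(p)$ is the feasible set of (P) at $p$, and $M_o$ is the objective row. Thus (3) gives (5). $\square$

**Theorem 3.6** (*Strongly-polynomial time complexity*) Fix $L$, $K$ and $h$. For instances with $\operatorname{td}(B)\le h$, a strongly-polynomial algorithm either reports that (P) is infeasible or returns an optimal algebraic point. It uses $n^{(K(L+h))^{O(h)}}$ operations.

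*Proof* Compute the list of Theorem 3.5. For each candidate $\xi$, consider the following condition on $p$:

$$p\in\Pi,\quad \xi\text{ is valid at }p,\quad\text{and}\quad \forall p'\in\Pi\ \bigwedge_{\xi'}\big[\xi'\text{ valid at }p'\Rightarrow f(\xi'(p'))\le f(\xi(p))\big], \tag{6}$$

where $\xi'$ ranges over the list. As in Lemma 3.3, validity and comparison are Boolean combinations of polynomial sign conditions. So (6) has polynomial size and degree, $2LK$ variables, and one quantifier block. Eliminate the block by Theorem 2.3(b), and use Theorem 2.3(a) to find a point satisfying (6) if one exists.

By (5), such a point gives an optimal solution $(p,\xi(p))$. If (P) is feasible, it has an optimum by compactness, and (5) shows that (6) is satisfiable for some $\xi$. The bounds follow from Theorems 2.3 and 3.5, since $\kappa=O(K(L+h))$. $\square$

**Remark 3.7** (*Networks covered*) For fixed $L$ and $K$, Theorem 3.6 puts no condition on the arcs at the pools or on bypasses from free feeds. It covers, for example:

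- the class of [2, Corollary 4.5], where $h=1$;
- networks in which each limited feed has at most one bypass, or each output has at most one bypass from a limited feed, where $h=2$;
- networks in which deleting $c$ vertices of $B$ leaves components with at most $c'$ vertices, for fixed $c$ and $c'$, where $h=c+c'$.

## 4 One Pool, One Quality, Long Bypass Paths

This section proves hardness when $B$ is a disjoint union of paths. Lemmas 4.2 and 4.3 construct short path segments with entry flow $u$, exit flow $v$, and an affine cost of at least $v^2-u^2$. Lemma 4.5 chains these segments so that the squares telescope. Lemma 4.6 uses the pool to compare two chains, and Theorem 4.7 completes the reduction.

We take $L=K=1$ and drop both indices. All lower bounds $A_i^L,D_j^L,P_j^L$ are zero and all qualities are nonnegative, so the lower bounds impose nothing.

### 4.1 Directs-Only Analysis

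**Definition 4.1** (*Links*) A *link* extends a path ending in a feed by one new output and one new feed. The output receives the *entry flow* $u$ from the preceding feed and the *inner flow* $w$ from the new feed. The new feed has one further arc, carrying the *exit flow* $v$.

Let the new feed have quality $C$, and let $\rho=\alpha/\beta$ with $\alpha,\beta$ coprime positive integers. Give the output the upper quality bound $C+\beta$, and give the preceding feed the quality $C+\beta+\alpha$. With availability $A$ at the new feed and demand bound $D$, the constraints are

$$\rho u\le w,\qquad w+v\le A,\qquad u+w\le D. \tag{7}$$

- A *fork* has $\rho=1$ and $A=D=4$.
- A *plain link* $R(\rho,A)$ has $D$ equal to the sum of the availabilities of its two adjacent feeds, so its demand bound is redundant.

In a chain of links, the last feed gets quality $1$. The other qualities are then assigned backwards by the rule above.

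**Lemma 4.2** (*Fork*) Every feasible flow in a fork satisfies

$$v^2-u^2\le\varphi:=4(4-u-w).$$

Equality implies $v\in\{u,4-u\}$. For $u\in[0,2]$, both values of $v$ can be attained with equality.

*Proof* By (7),

$$v^2-u^2\le(4-w)^2-u^2=(4-u-w)(4+u-w)\le4(4-u-w).$$

Equality holds exactly when $v=4-w$ and $w\in\{4-u,u\}$. Both choices of $w$ are feasible for $u\in[0,2]$. $\square$

For integers $q\ge4$ and $|k|\le q$, the *shift by $k/q$* is the chain of four plain links

$$R(1/q,\,1),\qquad R(q^2,\,q^2+k),\qquad R(1/q^2,\,1),\qquad R(q,\,q).$$

**Lemma 4.3** (*Shift*) Let $u$ and $v$ be the entry and exit flows of the shift by $k/q$. There is an affine function $\varphi$ of its flows, with integer coefficients of magnitude $O(q^3)$, such that every feasible flow satisfies $v^2-u^2\le\varphi$. Equality implies $v=u+k/q$. Equality can be attained whenever $u$ and $u+k/q$ lie in $[0,4]$.

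*Proof* Let $u_1,u_2,u_3$ be the exit flows of the first three links. By (7), the following quantities are nonnegative:

$$
\begin{aligned}
\sigma_1&=q-u-qu_1, & \sigma_2&=q^2+k-q^2u_1-u_2,\\
\sigma_3&=q^2-u_2-q^2u_3, & \sigma_4&=q-qu_3-v.
\end{aligned}
$$

Let $\sigma$ be their sum, and put $\varphi=k(2-u_1-u_3)+(2q+2)\sigma$. Substitution gives

$$v-u=\frac kq+\frac{\sigma_3-\sigma_2}{q}+\sigma_1-\sigma_4,\qquad u+v=q(2-u_1-u_3)-\sigma_1-\sigma_4. \tag{8}$$

Hence $v-u\le k/q+\sigma$ and $0\le u+v\le2q$. Using $|k|\le q$, we obtain

$$v^2-u^2\le\frac kq(u+v)+2q\sigma\le k(2-u_1-u_3)+(2q+1)\sigma=\varphi-\sigma.$$

So $v^2-u^2=\varphi$ forces $\sigma=0$, and then $v=u+k/q$ by (8).

Conversely, let $u$ and $v=u+k/q$ lie in $[0,4]$. Set $u_1=1-u/q$, $u_2=qv$ and $u_3=1-v/q$. In each link, let the inner flow be $\rho$ times the entry flow. These flows are nonnegative and feasible, with $\sigma=0$ and $\varphi=k(u+v)/q=v^2-u^2$. $\square$

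Several shifts with small data can produce a translation with an exponentially large denominator.

**Lemma 4.4** Let $Q$ be a product of distinct primes $q_1,\dots,q_r\ge5$, and let $\eta\in[-1,1]$ be a multiple of $1/Q$. In polynomial time, $\eta$ can be written as an ordered sum of between $r$ and $2r+1$ fractions $k/q$, with $q\in\{q_1,\dots,q_r\}$ and integer $|k|\le q$, such that all partial sums lie in $[-1,1]$.

*Proof* Proof in Appendix A. $\square$

Call $b=(b_1,\dots,b_N)$ *admissible* if its entries are positive multiples of $1/Q$ with

$$\sum_{j<i}b_j\le b_i\quad\forall i,\qquad\sum_ib_i\le1.$$

The *tail* of $b$ starts with a feed of availability $2$ and continues with $N$ stages. Stage $i$ consists of the shifts that Lemma 4.4 gives for $\eta=-b_i$, followed by a fork. Let $\Phi$ be $4$ plus the sum of the functions $\varphi$ of all shifts and forks in the tail.

**Lemma 4.5** (*Tail*) In every feasible flow of the tail of an admissible $b$, the last exit flow $v$ satisfies $v\in[0,4]$ and $v^2\le\Phi$. The values of $v$ attainable with $v^2=\Phi$ are exactly

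$$V(b)=\Big\{2+\sum_i\varepsilon_ib_i:\ \varepsilon\in\{-1,1\}^N\Big\}.$$

*Proof* The last fork gives $v\le4$. The flow $u_0$ leaving the first feed satisfies $u_0^2\le4$. Adding the inequalities of Lemmas 4.2 and 4.3 along the tail gives $v^2\le\Phi$. Equality holds exactly when $u_0=2$ and all these inequalities are tight.

In that case stage $i$ turns an entry flow $2+s$ into an exit flow $2\pm(s-b_i)$. Let $\Sigma_i$ be the set of signed sums of $b_1,\dots,b_i$, with $\Sigma_0=\{0\}$. Since $\Sigma_{i-1}=-\Sigma_{i-1}$,

$$\{\pm(s-b_i):s\in\Sigma_{i-1}\}=\Sigma_i.$$

By induction, equality implies $v\in V(b)$.

Conversely, let $s\in\Sigma_{i-1}$. Admissibility gives $|s|\le b_i$ and $|s|+b_i\le1$. By Lemma 4.4, the successive translates of $2+s$ in stage $i$ stay in $[0,4]$, so every shift can be made tight. The fork then receives $2+s-b_i\in[0,2]$, so both exits can be attained tightly. Induction gives every element of $V(b)$. $\square$

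### 4.2 Pool and Directs Analysis

Take the tails of two admissible vectors $b$ and $b'$. Denote their functions by $\Phi,\Phi'$ and their last exit flows by $u,v$. Both last feeds have quality $1$. Join the tails as follows.

- The pool has capacity $4$. It receives $u$, and a flow $x$ from a new feed $F_2$ of quality $2$ and availability $4$.
- Output $o_1$ has demand bound $8$ and quality bound $1$. It receives $y_1$ from the pool, and $z$ from a new feed $F_0$ of quality $0$ and availability $4$.
- Output $o_2$ has demand bound $4$ and quality bound $2$. It receives $y_2$ from the pool, and $v$.

```
 tail of b ──u──►┌──────┐──y1──► o1 ◄──z── F0
                 │ pool │
        F2 ──x──►└──────┘──y2──► o2 ◄──v── tail of b'
```

**Fig. 1:** The network of the reduction. Each tail is a path of bypass arcs.

Define

$$\sigma=4-u-x\ge0,\qquad\sigma'=4-v-y_2\ge0,\qquad\Psi=8(y_1-z-\sigma-\sigma').$$

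**Lemma 4.6** (*The pool multiplies two flows*) Every feasible point satisfies $\Psi\le2uv-8\sigma$. Any feasible flows in the two tails extend to a feasible point with $\sigma=0$ and $\Psi=2uv$.

*Proof* If the pool is used, let $\theta=u/(u+x)$, so that $p=2-\theta$. Otherwise let $\theta=0$. In both cases $\theta\in[0,1]$ and $4\theta=u+\theta\sigma$. The quality constraint $py_1\le y_1+z$ at $o_1$ gives $y_1-z\le\theta y_1$. Material balance gives $y_1=v+\sigma'-\sigma$. Since $v\le4$,

$$8(y_1-z)\le8\theta(v+\sigma'-\sigma)=2uv-\theta\sigma(8-2v)+8\theta\sigma'\le2uv+8\sigma'.$$

This proves the inequality. For the extension, take

$$x=4-u,\quad y_1=v,\quad y_2=4-v,\quad p=2-u/4,\quad z=(1-u/4)v.$$

As $u,v\in[0,4]$, all constraints hold, with $\sigma=\sigma'=0$ and $\Psi=2uv$. $\square$

**Theorem 4.7** (*Strong NP-hardness on a tree*) The decision version of (P) is NP-hard even when all of the following hold:

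(i) There is one quality and one pool, with two incoming and two outgoing arcs.

(ii) The undirected network is a tree, and every node except the pool has degree at most two. In particular, $B$ is a disjoint union of paths.

(iii) All lower bounds on availability, demand and quality are zero.

(iv) All data, including the threshold, are integers of magnitude polynomial in the number of nodes.

*Proof* We reduce from PARTITION [8]: given positive integers $a_1,\dots,a_N$, decide whether $\sum_i\varepsilon_ia_i=0$ for some $\varepsilon\in\{-1,1\}^N$.

*Construction.* Let $W=\sum_ia_i$ and $r=N+1+\lceil\log_2W\rceil$. Let $Q$ be the product of the first $r$ primes that are at least $5$, so $Q\ge2^{N+1}W$. Put

$$b_i=\frac{2^iW}{Q},\qquad b_i'=\frac{2^iW+a_i}{Q}.$$

For $1\le i\le N+1$ we have $\sum_{j<i}(2^jW+a_j)<2^iW$. Hence both vectors are admissible. Build the network of Fig. 1, which satisfies (i)–(iii).

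*Correctness.* By Lemmas 4.5 and 4.6, every feasible point satisfies

$$\Psi-\Phi-\Phi'\le-(u-v)^2-8\sigma-(\Phi-u^2)-(\Phi'-v^2)\le0. \tag{9}$$

The same lemmas show that the left side can equal $0$ exactly when $V(b)\cap V(b')\ne\emptyset$. This means that some sign vectors $\varepsilon,\varepsilon'$ satisfy

$$W\sum_i2^i(\varepsilon_i-\varepsilon_i')=\sum_i\varepsilon_i'a_i.$$

Here the left side is a multiple of $4W$, and the right side has magnitude at most $W$. So both vanish, and $\varepsilon'$ solves PARTITION. Conversely, a solution $\varepsilon'$ satisfies the equation with $\varepsilon=\varepsilon'$.

*Prices.* Write $\Psi-\Phi-\Phi'=f-f_0$, with $f$ linear in the flows and $f_0$ an integer. We must express $f$ through node prices. Assign the value $d_j$ to output $j$, the value $-\gamma_i$ to feed $i$, and $0$ to the pool. In (P), the objective coefficient of an arc is the sum of the values at its ends. The network is a tree, so we can move outwards from the pool and choose each new value to give the required coefficient. The resulting prices are integers. They can be made positive by adding one constant to all $d_j$ and $\gamma_i$, which does not change $f$ on feasible flows.

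*Size.* The network has at least $r$ and at most $O(Nr)$ nodes, and the primes are $O(r\log r)$. Each capacity, quality and price, and the threshold $f_0$, is a sum of polynomially many integers of magnitude polynomial in $r$. This proves (iv), and the construction takes polynomial time. $\square$

**Corollary 4.8** (*Exponentially many pieces*) For every $N$ there is an instance satisfying (i)–(iv), with $O(N^2)$ nodes, for which $f^*(p)$ has exactly $2^N$ global maximizers.

*Proof* Use the same construction with $r=N+1$ and $b_i=b_i'=2^i/Q$. The value $0$ is attained in (9). It forces $\sigma=0$ and $u=v\in V(b)$, and every element of $V(b)$ occurs. The maximizers are therefore the $2^N$ distinct numbers $2-u/4$ with $u\in V(b)$. $\square$

A nonconstant rational function of degree $\delta$ takes each value at most $\delta$ times. So these functions $f^*$ cannot be described by polynomially many intervals carrying rational functions of polynomial degree. The structure in Theorem 3.5 thus fails on long paths, independently of any complexity assumption.

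## 5 The P/NP Boundary

This section combines Sections 3 and 4. Proposition 5.1 gives membership in NP, and Theorem 5.2 is the dichotomy. Corollary 5.3 bounds the exponent from below, and Corollary 5.4 isolates the effect of feed availability.

**Proposition 5.1** For fixed $L$ and $K$, the decision version of (P) is in NP.

*Proof* Proof in Appendix A. $\square$

**Theorem 5.2** (*Dichotomy*) Fix $L,K\ge1$ and a class $\mathcal B$ of graphs closed under isomorphism and taking subgraphs. Restrict (P) to instances with at most $L$ pools, at most $K$ qualities, and bypass graph in $\mathcal B$.

(a) If some path is not in $\mathcal B$, the problem is solvable in strongly-polynomial time.

(b) If every path is in $\mathcal B$, the decision version is strongly NP-complete.

*Proof* (a) If the path on $\ell$ vertices is not in $\mathcal B$, no member of $\mathcal B$ contains it. By (1), every member has treedepth less than $\ell$, and Theorem 3.6 applies.

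(b) Every disjoint union of paths is a subgraph of a path, and so lies in $\mathcal B$. Apply Theorem 4.7 and Proposition 5.1. $\square$

For fixed $L$ and $K$, the exponent in Theorem 3.6 grows as $2^{O(h\log h)}$. Exponential growth is unavoidable under the Exponential Time Hypothesis [14], which rules out solving 3-SAT on $m$ variables in time $2^{o(m)}$.

**Corollary 5.3** Under the Exponential Time Hypothesis, no algorithm decides all instances with $L=K=1$ in time $\Lambda^{2^{o(h)}}$, where $\Lambda$ is the input length and $h=\operatorname{td}(B)$.

*Proof* Compose a polynomial reduction from 3-SAT to PARTITION with Theorem 4.7. A formula on $m$ variables gives an instance with $\Lambda=m^{O(1)}$. Its bypass graph is a disjoint union of paths, so $h=O(\log m)$. The supposed algorithm would decide the formula in time $2^{m^{o(1)}}$. $\square$

**Corollary 5.4** (*Feed availability alone causes hardness*) Problem (P), with its two-sided availability and quality bounds, is strongly NP-hard on feasible instances with one pool, one quality, fixed positive demands and no pool capacity.

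*Proof* Proof in Appendix A. $\square$

**Remark 5.5** (*The assumptions of* [2]) Corollary 5.4 proves the assertion in [2, Remark 4.6] about feed availability. When all feeds are free, however, $B$ has no edges. Theorem 3.6 then handles variable demands, pool capacities and any fixed numbers of pools and qualities simultaneously. These relaxations are therefore not NP-hard unless P = NP. In Theorem 3.6 itself, neither the bound on $L$ nor the bound on $K$ can be dropped unless P = NP, since hardness then holds without any bypasses [1, 11]; see the overview in [4].

## 6 Concluding remarks

For fixed numbers of pools and qualities, the length of bypass paths decides the complexity of standard pooling on subgraph-closed classes of bypass graphs. With bounded paths, the optimal objective is described by polynomially many rational functions of the pool concentrations and can be maximized in strongly-polynomial time. With unbounded paths, a single pool on a tree network gives exponentially many pieces and strong NP-hardness.

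Two questions remain. The first is whether a running time $g(h)\,n^{O(1)}$ is possible for fixed $L$ and $K$, which Corollary 5.3 does not exclude. The second is to classify dense families of bypass graphs that are closed only under induced subgraphs, which Theorem 5.2 does not cover.

## A Omitted Proofs

**Proof of Lemma 4.4:**

Choose $k_i\in\{0,\dots,q_i-1\}$ with $k_i\,(Q/q_i)\equiv Q\eta\pmod{q_i}$. The integer $Q\big(\eta-\sum_ik_i/q_i\big)$ is divisible by every $q_i$. So $\eta-\sum_ik_i/q_i$ is an integer, of magnitude at most $r+1$. Write it as a sum of at most $r+1$ terms $\pm q_1/q_1$. Together with the $r$ terms $k_i/q_i$, these sum to $\eta$.

Order the terms as follows. While both positive and negative terms remain, take a negative term if the current sum is nonnegative, and a positive term otherwise. Every term has magnitude at most $1$, so the sum stays in $[-1,1]$. The remaining terms then move the sum monotonically to $\eta\in[-1,1]$. $\square$

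**Proof of Proposition 5.1:**

If the threshold is reached at some $p^*\in\Pi$, it is reached at a vertex of the flow polytope for $p^*$. The certificate is a square subsystem of tight constraints that is nonsingular at $p^*$ and defines this vertex.

Treat $p$ as an indeterminate. Cramer's rule turns the subsystem into a candidate $\xi$ of degree at most $n$. Since $LK$ is fixed, its polynomials can be computed in polynomial time by interpolation. Theorem 2.3(a) then decides in polynomial time whether there is a $p\in\Pi$ at which $\xi$ is valid and $f(\xi(p))\ge f_0$. The correct certificate passes this test at $p^*$, and any certificate that passes yields a feasible point reaching the threshold. $\square$

**Proof of Corollary 5.4:**

Start from the instance in Theorem 4.7.

*Removing the pool capacity.* Redirect the arc carrying $u$ from the pool to a new output $o_3$, and fix the total flow of $F_2$ at exactly $4$. Add feeds $G_1,G_2,G_3$ with qualities $3/2,\,0,\,1$ and total flows fixed at $8,\,4,\,4$. Add an arc from $G_3$ to the pool. The new outputs are:

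| Output | Suppliers | Exact quality | Demand | Forced flows, in supplier order |
|---|---|---|---|---|
| $o_3$ | first tail, $F_2$, $G_1$ | $3/2$ | exactly $8$ | $u,\ u,\ 8-2u$ |
| $o_4$ | $G_1$, $G_2$ | $1$ | $[0,12]$ | $2u,\ u$ |
| $o_5$ | $G_2$, $G_3$ | $1/2$ | $[0,12]$ | $4-u,\ 4-u$ |

The last column follows row by row from the exact qualities and totals. These flows are feasible for every $u\in[0,4]$. The pool receives $u$ from $G_3$ at quality $1$, and $4-u$ from $F_2$ at quality $2$. Its throughput is therefore always $4$, and we delete its capacity.

The feasible points now correspond exactly to the old feasible points with $\sigma=0$. Such points exist by Lemma 4.6. By (9), they include all old points with $f\ge f_0$.

Every old feed and output except $F_2$ keeps its total flow. The old objective term of $F_2$ was $-\gamma_{F_2}(4-u)$, and $o_5$ has total flow $2(4-u)$. Give $o_5$ the revenue $-\gamma_{F_2}/2$, and give $F_2$ and all other new nodes the price zero. The objective is then unchanged.

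*Fixing the demands.* For each output $j\ne o_3$, add a free feed adjacent only to $j$, with quality $P_j^U$ and cost $d_j$. Set $D_j^L=D_j^U$. The new feed fills any unused demand at zero profit and does not affect the upper quality constraint. The lower quality bound is either vacuous or equal to $P_j^U$, so it is unaffected too.

Finally, double all qualities, quality bounds and prices, and the threshold. All finite data are then polynomially bounded integers, and the prices can be made positive as in Theorem 4.7. $\square$
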